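# Outer Approximation for Convex Mixed-Integer Robust Optimization with a Nearly Optimal Number of Worst-Case Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kuchlbauer, Liers and Stingl proved finite convergence of an outer approximation method for robust mixed-integer problems that are convex in the decisions and whose worst cases can only be approximated. Their proof allows the method to visit every integer assignment. We give a deterministic method whose number of worst-case evaluations depends optimally on the number of variables. We assume that the domain is convex and measure the tolerance $\epsilon$ relative to a known bound on the function values.

Let there be $d\ge1$ continuous variables and $n$ integer variables, each of the latter ranging over at most $R$ consecutive values, and let $L=\log_2(4/\epsilon)$. After $O(2^n d\,L\log(RL))$ inexact evaluations, the method returns an $\epsilon$-feasible and $\epsilon$-optimal point or proves infeasibility. No constraint qualification is needed. If the integer domain is a box, then $O(2^n d\,L^2)$ evaluations suffice, whatever its size. The lower bound for deterministic methods is $\Omega(2^n d\,L)$, so the remaining gap depends on neither $n$ nor $d$. For the centerpoint method, the gap is linear in $n+d$. The bounds count evaluations and do not concern running time. The proof rests on iterated midpoints of lattice points and on sumset inequalities.

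**Keywords** Robust optimization · Mixed-integer nonlinear optimization · Outer approximation · Oracle complexity · Sumsets

**Mathematics Subject Classification** 90C17 · 90C11 · 90C25 · 90C60 · 11B30

## 1 Introduction

Robust optimization asks for decisions that remain feasible for all parameters in an uncertainty set $\mathcal U$. With continuous decisions $x\in\mathbb R^d$ and integer decisions $y\in\mathbb Z^n$, the problem reads

$$
\min_{x,y}\ C(x,y)\quad\text{s.t.}\quad V_i(x,y,u)\le0\ \ \forall u\in\mathcal U,\ i=1,\dots,q,\qquad x\in X,\ y\in Y\cap\mathbb Z^n. \tag{1}
$$

If the functions $V_i$ are not concave in $u$, then testing a single candidate already requires global optimization over $\mathcal U$. This adversarial problem is expensive and can usually be solved only approximately. It is therefore natural to ask how often it has to be solved.

Kuchlbauer, Liers and Stingl [13] treat (1) by outer approximation (OA) [7, 8], with an adaptive bundle method for the continuous subproblems. Their main result [13, Theorem 5.1] states that the method stops after finitely many iterations, either with an approximately feasible and approximately optimal point or with a proof of infeasibility. It assumes convexity in the decisions and subproblem solutions that satisfy a stationarity equation. The bundle method delivers these under Slater's condition, in general only in the limit. The feasibility tolerance is an output of the subproblem solver, and the proof bounds the number of iterations by $|Y\cap\mathbb Z^n|$. Classical OA can indeed visit all assignments [8]. Later work extends the approach to generalized convex functions [12] and weakens the constraint qualifications needed by OA [19].

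Quantitative results come from information complexity. Let each integer variable range over at most $R\ge2$ consecutive values, let $\epsilon\in(0,1)$ be the relative tolerance, and put $L=\log_2(4/\epsilon)$. The best general upper bound known to us is that of the centerpoint method of Oertel [17] and Basu and Oertel [2]. In our notation, it uses

$$
O\big(2^n d\,(n\log R+dL)\big) \tag{2}
$$

evaluations. Such bounds can be transferred to inexact oracles [11]. Basu, Jiang, Kerger and Molinaro [1] prove a lower bound of order $2^n dL$ and single out the remaining factor, which is linear in the dimension, as an open question. A conjecture of Oertel would have removed the leading factor $d$ from (2), but not the factor $n$. Cheng and Kerger [4] recently disproved this conjecture and asked whether it holds up to a constant.

**Our Contribution** We remove both factors when the function values are bounded. We keep the convexity assumption of [13]. In addition, we assume that $Y$ is convex and that $\epsilon$ is measured relative to a known bound on the function values. Theorem 5.1 then gives an OA method that stops after

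$$
O\big(2^n L\log(RL)\big)\ \text{ iterations}\qquad\text{and}\qquad O\big(2^n d\,L\log(RL)\big)\ \text{ evaluations}.
$$

The feasibility tolerance is prescribed in advance, and every adversarial problem is solved to the fixed precision $\epsilon/2$. Neither Slater's condition nor stationarity is required. If $Y$ is a box, then $O(2^n dL^2)$ evaluations suffice. Hence, for each fixed $\epsilon\le1/20$, the deterministic complexity over boxes of arbitrary size is $\Theta(2^n d)$. To our knowledge, these bounds are new even for exact oracles and without uncertainty.

The main new ingredient is a rule for choosing the next integer assignment. A centerpoint guarantees that a fraction $2^{-n}$ of the remaining assignments is removed. Our rule makes much faster amortized progress as long as far more than $2^n$ assignments remain. It builds on the parity argument associated with the Doignon–Bell–Scarf theorem [6]. Midpoints and additive combinatorics were used for quantitative versions of that theorem in [5], and our sumset estimate follows an argument for sums of dilates due to Bukh [3].

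The results have three limitations. The rule enumerates the remaining assignments, so we make no claim about running time. A factor $\log(RL)$ separates the upper from the lower bound. Finally, the bound on the function values is essential to the proof, and we do not improve on [2] for exact pure integer minimization.

**Structure** Section 2 illustrates the idea with an example. Section 3 states the assumptions and the master problem, and Sect. 4 treats the continuous subproblems. Section 5 contains the algorithm and the main theorem. Consequences and the lower bound follow in Sect. 6.

## 2 An Introductory Example

Let $Y=[0,1]^{n-k}\times[0,R-1]^k$ with $R\ge3$ odd. Its integer points form $2^{n-k}$ parallel grids. Each grid can be separated from the others, so no choice of an assignment forces a cut to remove more than a fraction $2^{k-n}$ of all points. On the other hand, every cut that removes the center of a grid removes half of that grid, which is a fraction $2^{k-n-1}$ of all points.

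For $k=1$, the centerpoint guarantee $2^{-n}$ thus has the right order, but there are only $2^{n-1}R$ assignments. As $k$ grows, there are more assignments, and the guaranteed fraction grows as well. Section 5 establishes an amortized form of this effect for every convex domain.

## 3 Outer Approximation with Inexact Worst Cases

Let $X\subseteq\mathbb R^d$ and $Y\subseteq\mathbb R^n$ be compact and convex, and let $X$ have nonempty interior. We take $d\ge1$; a pure integer problem is covered by adding a dummy variable. We write $z=(x,y)$ and $\mathcal Z=X\times(Y\cap\mathbb Z^n)$. As in [13], we put $V=\sum_i\max\{V_i,0\}$ and $G(z)=\sup_{u\in\mathcal U}V(z,u)$, so that (1) becomes

$$
\min\{C(z): G(z)\le0,\ z\in\mathcal Z\}. \tag{P}
$$

**Assumption 3.1** Let $f=C$, or $f=V(\cdot,u)$ with $u\in\mathcal U$. At every $z\in\mathcal Z$ there is a vector $s$, called a subgradient, such that
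$$f(z)+s^T(\bar z-z)\le f(\bar z)\qquad\forall\bar z\in\mathcal Z.$$

This is implied by [13, Assumption 3.1]. It places no restriction on the dependence on $u$.

**Assumption 3.2** The functions are scaled so that $|C(z)-C(\bar z)|\le1$ and $G(z)\le1$ for all $z,\bar z\in\mathcal Z$.

In the setting of [13], such a scaling exists by continuity and compactness. We require it to be known. It enters the complexity only through $L$.

We say that a method *solves (P) with tolerance $\epsilon$* if it either correctly reports infeasibility or returns $z\in\mathcal Z$ with $G(z)\le\epsilon$ and $C(z)\le C(z^*)+\epsilon$ for every feasible $z^*$.

An *evaluation* at $z\in\mathcal Z$ returns $C(z)$ and a subgradient $s_C$ of $C$. It also returns an approximate worst case $\tilde u$, the value
$$\tilde G(z):=V(z,\tilde u)\ge G(z)-\epsilon/2,$$
and a subgradient $s_G$ of $V(\cdot,\tilde u)$. We *accept* $z$ if $\tilde G(z)\le\epsilon/2$, in which case $G(z)\le\epsilon$. Each evaluation yields the *cut*

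$$
\ell_z(\bar z)=\begin{cases}\tfrac12\big(\epsilon+s_C^T(\bar z-z)\big)&\text{if $z$ is accepted},\\[2pt] \tilde G(z)+s_G^T(\bar z-z)&\text{otherwise}.\end{cases} \tag{3}
$$

With $\eta=\epsilon/2$, Assumptions 3.1 and 3.2 give

$$
\ell_z(z)\ge\eta,\qquad \ell_z(\bar z)\le1\quad\forall\bar z\in\mathcal Z. \tag{4}
$$

Our complexity analysis uses only that the cuts are affine and satisfy (4) for some $\eta\in(0,1/2)$, with $L=\log_2(2/\eta)$.

Let $\mathcal L$ be the set of cuts collected so far. The master problem is

$$
\text{find } z\in\mathcal Z\ \text{ with }\ \ell(z)\le0\quad\forall\ell\in\mathcal L. \tag{MP}
$$

**Lemma 3.1** *Let (MP) be infeasible. Return an accepted point of smallest objective value, or report infeasibility if there is none. This solves (P) with tolerance $\epsilon$.*

*Proof* Accepted points satisfy $G\le\epsilon$. Let $z^*$ be feasible for (P). Some cut has $\ell_z(z^*)>0$. The point $z$ was accepted, since otherwise $\ell_z(z^*)\le G(z^*)\le0$. Thus $0<2\ell_z(z^*)\le\epsilon+C(z^*)-C(z)$. □

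We describe the integer assignments that remain feasible for (MP) by

$$
\phi(y)=\min_{x\in X}\max_{\ell\in\mathcal L}\ell(x,y),\qquad S=\{y\in Y\cap\mathbb Z^n:\phi(y)\le0\},
$$

where $\phi\equiv-\infty$ if $\mathcal L=\emptyset$. Otherwise, $\phi$ is finite and convex on $\mathbb R^n$. A set $P\subseteq\mathbb Z^n$ is *lattice convex* if $P=\operatorname{conv}(P)\cap\mathbb Z^n$. The set $S$ is lattice convex and can only shrink when cuts are added.

## 4 A Center-of-Gravity Method for the Continuous Subproblems

For fixed $y$, we use the method of Levin [14] and Newman [16]. Define

$$
X_y=\{x\in X:\ell(x,y)\le\tfrac34\eta\ \ \forall\ell\in\mathcal L\},\qquad w(y)=\Big(\frac{\operatorname{vol}X_y}{\operatorname{vol}X}\Big)^{1/d}\in[0,1].
$$

For $y\in S$ and $0<\tau<w(y)$, the procedure $\mathrm{Reduce}(y,\tau)$ repeats the following step until $w(y)\le\tau$: evaluate at $(x,y)$, where $x$ is the centroid of $X_y$, and add the cut to $\mathcal L$. The *effort* of this call is
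$$c(y,\tau)=1+\ln\big(w(y)/\tau\big),$$
with $w(y)$ taken before the call.

**Lemma 4.1** *The following statements hold.*

1. *$\mathrm{Reduce}(y,\tau)$ makes at most $3d\,c(y,\tau)$ evaluations.*
2. *If $y\in Y\cap\mathbb Z^n$ and $\phi(y)\le\eta/2$, then $w(y)\ge\eta/4$. In particular, $w\ge\eta/4$ on $S$.*
3. *If $w(y),w(y')>0$, then $w\big(\frac{y+y'}2\big)\ge\frac12\big(w(y)+w(y')\big)$.*

*Proof* By (4), each new cut removes the centroid from $X_y$. Grünbaum's inequality [10] says that a closed halfspace containing the centroid of a convex body contains at least a fraction $1/e$ of its volume. Each evaluation therefore multiplies $\operatorname{vol}X_y$ by at most $1-1/e<e^{-1/3}$. This proves the first statement.

For the second, choose $x^*\in X$ with $\ell(x^*,y)\le\eta/2$ for all cuts. By (4), every cut is at most $\eta/2+\eta/4$ on $(1-\eta/4)x^*+(\eta/4)X$. This set is therefore contained in $X_y$.

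The third statement follows from $X_{(y+y')/2}\supseteq\frac12(X_y+X_{y'})$ and the Brunn–Minkowski inequality [9], that is, the concavity of $\operatorname{vol}^{1/d}$ under Minkowski averages of convex bodies. □

The next statement takes over the role of the stationarity condition in [13].

**Corollary 4.1** *After $\mathrm{Reduce}(m,\eta/8)$, there is an affine function $\psi:\mathbb R^n\to\mathbb R$ with*

$$
\psi(m)>\eta/2,\qquad\psi\le1\ \text{ on }Y\cap\mathbb Z^n,\qquad\psi\le0\ \text{ on the updated set }S. \tag{5}
$$

*In particular, $m$ leaves $S$.*

*Proof* By Lemma 4.1 (2), $\phi(m)>\eta/2$. By (4), $\phi\le1$ on $Y\cap\mathbb Z^n$. Take an affine minorant of $\phi$ that is exact at $m$. □

## 5 The Choice of Integer Assignments

A *parity class* of a finite set $Q\subseteq\mathbb Z^n$ is its intersection with a coset of $2\mathbb Z^n$. For $m\in\mathbb Z^n$ and $\theta>0$, let

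$$
r_Q(m)=|\{y\in Q:2m-y\in Q\}|,\qquad \mathrm{Mid}_\theta(Q)=\{m\in\mathbb Z^n:r_Q(m)\ge\theta\}.
$$

The map $\mathrm{Mid}_\theta$ preserves inclusions, and $\mathrm{Mid}_\theta(Q)\subseteq\operatorname{conv}(Q)\cap\mathbb Z^n$. Two integer points have an integer midpoint exactly if they have the same parity. Summing over the parity classes $E$ of $Q$ and using the Cauchy–Schwarz inequality gives

$$
\sum_m r_Q(m)=\sum_E|E|^2\ge2^{-n}|Q|^2. \tag{6}
$$

### 5.1 Algorithm

We use the integer parameters

$$
\rho=\lceil\log_2R\rceil,\quad T=\lceil\log_{4/3}(2/\eta)\rceil,\quad I=\lceil\log_2T\rceil,\quad B=\lceil T/I\rceil,
$$
$$
A=2B(I+24\rho+7),\qquad A^*=4IA.
$$

Since $\eta<1/2$, we have $T\ge5$ and

$$
B\le T\le2^I,\qquad T\le IB\le2T,\qquad1+\ln(8/\eta)\le T. \tag{7}
$$

Consequently,

$$
9T\le A^*\le16T(I+24\rho+7)=O\big(L\log(RL)\big). \tag{8}
$$

The method has three phases, depending on $|S|$. The first uses Algorithm 2 below. The second uses the quantities

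$$
W=\sum_{y\in S}w(y),\qquad\sigma(m,\tau)=\sum_{y\in S:\ 2m-y\in S}\operatorname{length}J_y(m,\tau),
$$

where $J_y(m,\tau)=\{s\in\mathbb R:\ 0<s<w(y),\ 0<2\tau-s<w(2m-y)\}$.

**Algorithm 1** Outer approximation

1. Set $\mathcal L=\emptyset$.
2. While $S\ne\emptyset$, choose $(m,\tau)$ as follows and call $\mathrm{Reduce}(m,\tau)$.
   - *Phase 1.* If $|S|>2^{n+A^*}$, obtain $m$ from Algorithm 2 and set $\tau=\eta/8$.
   - *Phase 2.* If $2^n<|S|\le2^{n+A^*}$, choose $m\in S$ and $0<\tau<w(m)$ with $\sigma(m,\tau)\ge2^{-n-2}\,W\,c(m,\tau)$.
   - *Phase 3.* If $|S|\le2^n$, choose any $m\in S$ and set $\tau=\eta/8$.
3. Return an accepted point of smallest objective value, or report infeasibility if there is none.

Algorithm 2 repeatedly replaces a set by those of its midpoints that have many representations. It does so in $I$ blocks of $2B$ steps and changes the threshold only between blocks.

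**Algorithm 2** Midpoint rule

1. Set $P_0=S$, $a_0=\lceil\log_2|S|\rceil-n$, $k=\lfloor a_0/A\rfloor$ and $\Delta=2Bk$.
2. For $i=0,\dots,I-1$:
   - (a) Set $\theta_i=2^{a_i-3\Delta-1}$ and $Q_{i,0}=P_i$.
   - (b) For $j=0,\dots,2B-1$, set $Q_{i,j+1}=\mathrm{Mid}_{\theta_i}(Q_{i,j})$. As soon as $|Q_{i,j+1}|<2^{-k}|Q_{i,j}|$, stop and return a maximizer of $r_{Q_{i,j}}$.
   - (c) Set $P_{i+1}=\operatorname{conv}(Q_{i,2B})\cap\mathbb Z^n$. Set $a_{i+1}=a_i$ if $|P_{i+1}|>2^{n+a_i-\Delta}$, and $a_{i+1}=a_i-\Delta$ otherwise.
3. Return any point of $P_I$.

### 5.2 Progress Made by the Cutting Planes

**Cutting Planes Generated in Phase 1** We first show that a large lattice convex set cannot be concentrated in one parity class. We need two standard facts on finite nonempty subsets of $\mathbb Z^n$; see [20].

- *Plünnecke–Ruzsa inequality:* if $|E+E|\le K|E|$, then $|E-E-E|\le K^3|E|$.
- *Ruzsa triangle inequality:* $|E_2|\,|E_1-E_3|\le|E_1-E_2|\,|E_2-E_3|$.

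**Lemma 5.1** *Every parity class $E$ of a lattice convex set $H\subseteq Y\cap\mathbb Z^n$ satisfies $|E|\le|H|^{3\rho/(3\rho+1)}$.*

*Proof* We chain the triangle inequality along dilates, as in [3]. Let $E\neq\emptyset$ and $K=|H|/|E|$, and write $t\cdot E=\{ty:y\in E\}$. All midpoints of pairs in $E$ belong to $H$, so $|E+E|\le K|E|$. Hence $|E-2\cdot E|\le|E-E-E|\le K^3|E|$. For $j\ge1$, the triangle inequality gives

$$
|E-2^{j+1}\cdot E|\le\frac{|E-2^j\cdot E|\ |2^j\cdot E-2^{j+1}\cdot E|}{|E|}\le K^3\,|E-2^j\cdot E|.
$$

Thus $|E-2^\rho\cdot E|\le K^{3\rho}|E|$. Since $2^\rho\ge R$, the points of $E$ are distinct modulo $2^\rho$. The map $(y,y')\mapsto y-2^\rho y'$ is therefore injective on $E\times E$. It follows that $|E|\le K^{3\rho}$, which is the claim. □

We use this to show that a cut removes many points unless its maximum drops substantially over two midpoint steps.

**Lemma 5.2** *Let $P\subseteq Y\cap\mathbb Z^n$ be lattice convex, $Q\subseteq P$, $Q'=\mathrm{Mid}_\theta(Q)$ and $Q''=\mathrm{Mid}_\theta(Q')\neq\emptyset$. If $\psi$ is affine and $\max_{Q''}\psi>\frac34\max_Q\psi>0$, then*

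$$
|\{y\in P:\psi(y)>0\}|\ge\theta^{\,1+1/(6\rho+1)}.
$$

*Proof* Let $\mu=\max_Q\psi$. Then also $\psi\le\mu$ on $Q'$. Choose $m\in Q''$ with $\psi(m)>\frac34\mu$. There are at least $\theta$ points $m'\in Q'$ with $2m-m'\in Q'$, and each of them satisfies
$$\psi(m')=2\psi(m)-\psi(2m-m')>\mu/2.$$
Each such $m'$ is the midpoint of at least $\theta$ ordered pairs in $Q$. At both members of such a pair, $\psi$ is at least $2\psi(m')-\mu>0$. Pairs with different midpoints are different.

The lattice convex set $H=\{y\in P:\psi(y)>0\}$ thus contains at least $\theta^2$ ordered pairs of equal parity. Summing over its parity classes and applying Lemma 5.1, we obtain

$$
\theta^2\le\sum_E|E|^2\le|H|\max_E|E|\le|H|^{(6\rho+1)/(3\rho+1)}.\qquad\square
$$

We now apply this to the sets constructed by the midpoint rule.

**Lemma 5.3** *In every iteration of Phase 1, Algorithm 2 returns a point of $S$. Moreover, it constructs a set $Q_{i,j}\subseteq S$, with $i<I$ and $j<2B$, such that*

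$$
2^{n+a_i-2\Delta}<|Q_{i,j}|\le2^{n+a_i} \tag{9}
$$

*and at least $2^{k-n-2}|Q_{i,j}|$ points of $Q_{i,j}$ leave $S$ in this iteration.*

*Proof* Each $P_i$ is lattice convex. Hence $Q_{i,j}\subseteq P_i$ and $P_{i+1}\subseteq P_i\subseteq S$. We claim that every constructed $P_i$ satisfies

$$
2^{n+a_i-\Delta}<|P_i|\le2^{n+a_i}. \tag{10}
$$

This is clear for $i=0$. If block $i$ is completed, then $|P_{i+1}|\ge2^{-2Bk}|P_i|=2^{-\Delta}|P_i|$, and the choice of $a_{i+1}$ gives (10) for $i+1$. In particular, the returned point $m$ exists and lies in $S$. We distinguish two cases.

*Case 1: Algorithm 2 stops in step 2(b), at indices $i,j$.* Put $Q=Q_{i,j}$. The earlier tests of this block were passed, so $|Q|\ge2^{-\Delta}|P_i|$. Together with (10), this gives (9) and

$$
2^{-n}|Q|^2\ge2^{-n-2\Delta}|P_i|^2>2^{a_i-3\Delta}|P_i|=2\theta_i|P_i|.
$$

The function $r_Q$ vanishes outside $P_i$. Points outside $Q_{i,j+1}$ therefore contribute at most $\theta_i|P_i|<2^{-n-1}|Q|^2$ to the sum (6). The points of $Q_{i,j+1}$ contribute at least $2^{-n-1}|Q|^2$, and there are fewer than $2^{-k}|Q|$ of them. Hence
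$$r_Q(m)\ge2^{k-n-1}|Q|.$$
The updated set $S$ is lattice convex and, by Corollary 4.1, does not contain $m$. It cannot contain both $y$ and $2m-y$. Thus at least $r_Q(m)/2$ points of $Q$ leave $S$.

*Case 2: Algorithm 2 reaches step 3.* Take $\psi$ from (5), and let $\mu_{i,j}$ be its maximum over $Q_{i,j}$. These numbers are nonincreasing in $j$. Also, $\mu_{i,2B}=\max_{P_{i+1}}\psi$, which equals $\mu_{i+1,0}$ if $i+1<I$. By (5) and (7),

$$
\mu_{0,0}\le1,\qquad\mu_{I-1,2B}\ge\psi(m)>\eta/2\ge(3/4)^{IB}.
$$

There are $IB$ double steps between these two numbers. Hence $\mu_{i,j+2}>\frac34\mu_{i,j}>0$ for some $i<I$ and some even $j\le2B-2$.

We have $a_0\ge kA=(I+24\rho+7)\Delta$ and $a_i\ge a_0-(I-1)\Delta$. Therefore
$$\log_2\theta_i\ge a_0-(I+3)\Delta\ge4\Delta(6\rho+1).$$
By Lemma 5.2, the number of points of $P_i$ with $\psi>0$ is at least

$$
\theta_i^{\,1+1/(6\rho+1)}\ge2^{4\Delta}\theta_i=2^{a_i+\Delta-1}\ge2^{a_i+k}\ge2^{k-n}|P_i|.
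$$

All of them leave $S$. The set $Q_{i,0}=P_i$ thus has the required properties. □

The set on which progress is made can change from one iteration to the next. However, each block ends with only a binary choice of threshold, so there are few ways in which this set can arise from $S$.

**Lemma 5.4** *The total effort of Phase 1 is at most $128\cdot2^nA^*$.*

*Proof* For each iteration, fix a set $Q_{i,j}$ as in Lemma 5.3 and give the iteration the *label* $(a_0,\dots,a_i;j)$. The label determines $k$, $\Delta$ and $\theta_0,\dots,\theta_i$. For a fixed label, we thus have $Q_{i,j}=\Phi(S)$, where $\Phi$ is a fixed composition of maps $\mathrm{Mid}_\theta$ and $Q\mapsto\operatorname{conv}(Q)\cap\mathbb Z^n$. The map $\Phi$ preserves inclusions.

Let $S$ and $S'$ be the sets at the start of an earlier and a later iteration with this label. Then $\Phi(S')\subseteq\Phi(S)\cap S'$, and Lemma 5.3 gives
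$$|\Phi(S')|\le(1-\delta)|\Phi(S)|,\qquad\delta=2^{k-n-2}.$$
Suppose that the label occurs at least $N\ge1$ times. Then $\delta\le1$ by Lemma 5.3, and $e^{-\delta(N-1)}\ge2^{-2\Delta}$ by (9). Since $\Delta\ge2$,

$$
N\le1+\frac{2\Delta\ln2}{\delta}\le\frac{2\Delta}{\delta}=16Bk\,2^{n-k}.
$$

In Phase 1, we have $a_0>A^*$ and hence $k\ge4I$. Each value of $k$ arises from at most $A$ values of $a_0$. Each $a_0$ belongs to at most $\sum_{i<I}2^i\cdot2B<2^{I+1}B$ labels. The number of iterations is therefore at most

$$
32AB^2\,2^{I+n}\sum_{k\ge4I}k2^{-k}=64AB^2(4I+1)\,2^{n-3I}\le\frac{128\cdot2^nA^*}{T},
$$

where we used $B\le T\le2^I$. By (7), each iteration has effort at most $T$. □

**Cutting Planes Generated in Phase 2** In this phase, the subproblems are solved only partially. A weighted version of (6) shows that the progress is proportional to the effort.

**Lemma 5.5** *The pair $(m,\tau)$ required in Phase 2 exists. The total effort of Phase 2 is at most $8\cdot2^n(A^*+T)$.*

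*Proof* Let $y,y'\in S$ have equal parity, and let $m\in S$ be their midpoint. By Lemma 4.1 (2) and (3), $J_y(m,\tau)$ is empty unless $0<\tau<w(m)$. By Fubini's theorem, the integral of its length over $\tau$ is $w(y)w(y')/2$. Summing over the parity classes $E$ of $S$ yields

$$
\sum_{m\in S}\int_0^{w(m)}\sigma(m,\tau)\,d\tau=\frac12\sum_E\Big(\sum_{y\in E}w(y)\Big)^2\ge2^{-n-1}W^2.
$$

On the other hand, $\sum_{m\in S}\int_0^{w(m)}c(m,\tau)\,d\tau=2W$. Comparing the two sums proves existence.

Let $w^+$ and $W^+$ be the values after $\mathrm{Reduce}(m,\tau)$, so that $w^+(m)\le\tau$. Let $y$ and $y'=2m-y$ belong to the old set $S$. By Lemma 4.1 (3), no $s\in J_y(m,\tau)$ satisfies both $s<w^+(y)$ and $2\tau-s<w^+(y')$. Consequently,
$$\operatorname{length}J_y(m,\tau)\le\big(w(y)-w^+(y)\big)+\big(w(y')-w^+(y')\big).$$
Since $w$ and $S$ can only decrease, summation gives $\sigma(m,\tau)\le2(W-W^+)$. Hence

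$$
W^+\le\big(1-2^{-n-3}c(m,\tau)\big)W. \tag{11}
$$

In particular, every iteration has effort at most $2^{n+3}$. At the start of each iteration of this phase, $2^n\eta/4\le W\le2^{n+A^*}$. By (11), the effort spent in Phase 2 before any such iteration is at most $2^{n+3}(A^*+\ln(4/\eta))$. Adding the last iteration and using (7) completes the proof. □

### 5.3 Complexity of the Outer Approximation Method

Adding up the efforts of the three phases gives the main result.

**Theorem 5.1** *Let $X$ and $Y$ be convex sets as in Sect. 3, let Assumptions 3.1 and 3.2 hold, and let $\epsilon\in(0,1)$. Algorithm 1 solves (P) with tolerance $\epsilon$, using worst cases of precision $\epsilon/2$. It makes at most*

$$
137\cdot2^nA^*=O\big(2^nL\log(RL)\big)
$$

*iterations and at most*

$$
411\,d\,2^nA^*=O\big(2^nd\,L\log(RL)\big)
$$

*evaluations. The implied constants are absolute.*

*Proof* Since $S$ only shrinks, the phases occur in order. By Corollary 4.1, Phase 3 has at most $2^n$ iterations, each of effort at most $T$. By Lemmas 5.4 and 5.5 and by (8), the total effort is at most
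$$2^n(136A^*+9T)\le137\cdot2^nA^*.$$
Every iteration has effort at least one, which bounds the number of iterations. Lemma 4.1 (1) bounds the number of evaluations. At termination, (MP) is infeasible, and Lemma 3.1 applies. □

*Remark 5.1* If $n\log_2R\le A^*$, then Phase 1 does not occur, and the proof of Lemma 5.5 works with $n\log_2R$ in place of $A^*$. The number of evaluations therefore never exceeds the order of (2).

## 6 Consequences and a Lower Bound

If the explicit constraints on $y$ are only bounds, their size does not matter. Further convex constraints may still be part of $G$.

**Corollary 6.1** *Under the assumptions of Theorem 5.1, let $Y$ be a box. Then (P) can be solved with tolerance $\epsilon$ in $O(2^nL^2)$ iterations and $O(2^ndL^2)$ evaluations of precision $\epsilon/4$.*

*Proof* We may assume that $Y=\prod_j[0,N_j]$ with integers $N_j\ge0$. Put $\lambda=\epsilon/2$ and $h_j=\max\{1,\lfloor\lambda N_j\rfloor\}$. We restrict $y_j$ to multiples of $h_j$, which leaves at most $1+2/\lambda$ values.

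Let $z^*=(x^*,y^*)$ be feasible. The interval $(1-\lambda)y_j^*+\lambda[0,N_j]$ contains a multiple $\tilde y_j$ of $h_j$. Indeed, either its length is at least $h_j$, or $h_j=1$ and we take $y_j^*$. The point $\tilde z=(x^*,\tilde y)$ is a convex combination of $z^*$, with weight $1-\lambda$, and of points $(x^*,v)$ with $v$ a vertex of $Y$. Averaging the subgradient inequality at $\tilde z$ and using Assumption 3.2 gives
$$G(\tilde z)\le\lambda,\qquad C(\tilde z)\le C(z^*)+\lambda.$$
It thus suffices to solve the restricted problem with constraint $G-\lambda\le0$ and tolerance $\epsilon/2$. We apply Theorem 5.1 in the integer variables $y_j/h_j$, for which $R\le1+4/\epsilon$. □

Because the complexity analysis uses only (4), it also covers other oracles. The extension to quasiconvex functions was suggested in [13, Sect. 7], and a convergent method is given in [12]. For Lipschitz functions, we obtain a complexity bound. In the next two statements, norms are Euclidean and $D$ bounds the diameter of $X\times Y$.

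**Corollary 6.2** *Put $V=\max_iV_i$. In place of Assumptions 3.1 and 3.2, let $C$ and all $V(\cdot,u)$ be quasiconvex and $M$-Lipschitz on $\mathbb R^{d+n}$, scaled so that $0<MD\le1$. In place of a subgradient of such a function $f$ at $z$, let an evaluation return a unit vector $\nu$ with $\nu^T(\bar z-z)\le0$ whenever $f(\bar z)<f(z)$. Then (P) can be solved with tolerance $\epsilon$ in $O(2^ndL\log(RL))$ evaluations.*

*Proof* Take $f=C$ if $z$ is accepted and $f=V(\cdot,\tilde u)$ otherwise. The cut
$$\ell_z(\bar z)=\tfrac12\big(\epsilon/2+M\nu^T(\bar z-z)\big)$$
satisfies (4) with $\eta=\epsilon/4$. If $f(z^*)\le f(z)-\epsilon/2$, then $f(z^*+t\nu)<f(z)$ for all $0\le t<\epsilon/(2M)$, and hence $\ell_z(z^*)\le0$. A cut that is positive at a feasible $z^*$ therefore comes from an accepted point $z$ with $C(z)<C(z^*)+\epsilon/2$. The proofs of Lemma 3.1 and Theorem 5.1 now apply. □

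Exact feasibility is obtained under the boundedness and interior conditions that also appear in [1, Theorem 10].

**Corollary 6.3** *Let $C$ be convex, given by a first-order oracle, and let it vary by at most $1$ on $X\times Y$. Let $F\subseteq X\times Y$ be closed, convex and given by a separation oracle. Suppose that $z^*=(x^*,y^*)$ minimizes $C$ over $F\cap\mathcal Z$, and that $F$ contains a ball of known radius $r>0$ around some point $\hat z=(\hat x,y^*)$. Put $L'=\log_2(4D/(r\epsilon))$. Then $O(2^ndL'\log(RL'))$ oracle calls suffice to find $z\in F\cap\mathcal Z$ with $C(z)\le C(z^*)+\epsilon$.*

*Proof* The point $z'=z^*+\frac\epsilon2(\hat z-z^*)$ lies in $\mathcal Z$. It satisfies $C(z')\le C(z^*)+\epsilon/2$ and is the center of a ball of radius $\epsilon r/2$ in $F$. With $\nu$ denoting a separating unit normal, use the cuts

$$
\ell_z(\bar z)=\frac{\epsilon r/2+\nu^T(\bar z-z)}{2D}\ \ \text{ if }z\notin F,\qquad\ell_z(\bar z)=\frac{\epsilon/2+s_C^T(\bar z-z)}2\ \ \text{ if }z\in F.
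$$

They satisfy (4) with $\eta=\epsilon r/(4D)$. At termination, some cut is positive at $z'$. It cannot be of the first type. It therefore comes from a point $z\in F$ with $C(z)<C(z')+\epsilon/2$. □

Finally, we record that the known lower bound holds within our problem class.

**Proposition 6.1** *Let $\epsilon\le1/20$, $X=[-1,1]^d$, $Y=[0,1]^n$ and $V\equiv0$. Every deterministic method that solves all instances satisfying Assumptions 3.1 and 3.2 with tolerance $\epsilon$ needs, in the worst case, at least*
$$2^nd\,\lfloor\log_{20}(1/\epsilon)\rfloor-1$$
*evaluations.*

The proof combines a resisting oracle in the style of Nemirovski and Yudin [15] with the fiberwise construction of [1, 2]. Since the problem classes there differ from ours, we include it in Appendix A.

## 7 Conclusion

For convex domains and a known bound on the function values, the finite convergence result of [13] can be replaced by an explicit bound on the number of worst-case evaluations, without a constraint qualification. This bound is optimal for deterministic methods up to a factor that does not depend on the number of integer or continuous variables.

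Two questions remain open. The first is whether the factor $\log(RL)$ can be removed. The second is whether a comparable bound can be achieved when the integer assignments are chosen by mixed-integer linear or quadratic master problems, for example in regularized variants of OA [18].

## Appendix A. Proof of Proposition 6.1

Let $N=\lfloor\log_{20}(1/\epsilon)\rfloor$ and $h_p=4^{-p}$. For sign vectors $\zeta_0,\dots,\zeta_{N-1}\in\{\pm1\}^d$, define $b_0=0$ and $b_{p+1}=b_p-\frac34h_p\zeta_p$. Then $\|b_t-b_p\|_\infty\le h_p-h_t$ for $t\ge p$. Put

$$
F_p(x)=\max\Big\{\|x-b_p\|_\infty-h_p,\ \ \tfrac12h_p+\max_j\zeta_{p,j}(x_j-b_{p,j})\Big\},\qquad f=\max_{p<N}5^{-p}F_p.
$$

The function $f$ is convex and at most $2$ on $X$. We have $b_N\in X$ and
$$\zeta_{p,j}(b_{N,j}-b_{p,j})\le-\tfrac34h_p+h_{p+1}=-\tfrac12h_p,$$
so $f(b_N)\le0$.

The signs are fixed as the queries arrive. Suppose that $x$ is one of the queries numbered $pd+1,\dots,(p+1)d$. Among the unfixed entries of $\zeta_p$, choose an index $j$ maximizing $|x_j-b_{p,j}|$. Fix this entry so that $\zeta_{p,j}(x_j-b_{p,j})\ge0$. Then $F_0(x),\dots,F_p(x)$ are attained by affine pieces that are already fixed, and $F_p(x)\ge h_p/2$. For $t>p$,
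$$F_t(x)\le\|x-b_p\|_\infty+h_p\le F_p(x)+2h_p\le5F_p(x).$$
Thus $f(x)$ and an active affine piece are determined independently of the unfixed signs. Moreover, $f(x)\ge20^{-p}/2\ge10\epsilon$. After $dN$ queries, $f$ is completely fixed.

Run a separate copy $f_y$ of this construction for each $y\in\{0,1\}^n$, and answer according to
$$C(x,y)=\tfrac12\max\{f_y(x),4\epsilon\}\in[0,1].$$
As a subgradient, return the slope of an active piece in $x$ and the vector $2y-\mathbf 1$ in $y$. Assumption 3.1 holds because $(2y-\mathbf 1)^T(\bar y-y)\le-1$ for all binary $\bar y\ne y$.

The problem is feasible, so the method must return a point. We count this point as one more query. If fewer than $2^ndN-1$ evaluations were made, some $y_0$ has received fewer than $dN$ queries. Fix all remaining signs arbitrarily, and replace $4\epsilon$ by $0$ in the definition of $C(\cdot,y_0)$. This changes no answer and preserves Assumptions 3.1 and 3.2. The optimal value is now $0$, while the returned point has value at least $2\epsilon$. □
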